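# A short convergence proof for Lin's projection method for semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [*Adv. Model. Optim.* 9(1), 2007] proved that a regularized path-following method converges to the projection of a given point onto the primal-dual solution set of a semidefinite program, provided that both problems have solutions and there is no duality gap. We give a short, self-contained proof for the same algorithm under the same assumptions. One inequality shows both that the Newton system is solvable and that the step lengths stay above a positive constant. This removes the need for Kronecker products and for an analysis of limits of Newton systems. It also shows that the path parameter satisfies $\mu_k=O(k^{-1/(1-p)})$, where $p\in(0,1)$ is the regularization exponent.

**Keywords:** semidefinite program, least-norm solution, regularized central path, monotonicity

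## 1 Introduction

Write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $X\succeq0$ ($X\succ0$) when $X\in\mathbb S^n$ is positive semidefinite (definite). Vectors and matrices carry the inner product $\langle u,v\rangle=\operatorname{tr}(u^Tv)$, tuples carry the sum of the inner products of their components, and $\|\cdot\|$ is always the induced norm. For a square matrix $M$, put $\operatorname{sym}M=\frac12(M+M^T)$.

Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ with adjoint $\mathcal A^*$, consider the semidefinite program (SDP) and its dual:

$$
\begin{aligned}
&\text{minimize }\langle C,X\rangle &&\text{subject to } \mathcal A(X)=b,\quad X\succeq0,\\
&\text{maximize }\langle b,y\rangle &&\text{subject to } S=C-\mathcal A^*(y)\succeq0.
\end{aligned}\tag{1}
$$

A feasible pair $(X,y)$ has gap $\langle C,X\rangle-\langle b,y\rangle=\langle X,S\rangle\ge0$, so it is optimal if $\langle X,S\rangle=0$. We make one assumption.

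**Assumption A.** Both problems in (1) have optimal solutions, and their optimal values are equal.

The optimal pairs $(X,y)$ then form a nonempty closed convex set. Fix $a=(Q,q)\in\mathbb S^n\times\mathbb R^m$, and let $z_*=(X_*,y_*)$ be the optimal pair nearest to $a$. Equivalently, $X_*$ is the primal solution nearest to $Q$ and $y_*$ is the dual solution nearest to $q$. Put $S_*=C-\mathcal A^*(y_*)$, so that $\langle X_*,S_*\rangle=0$.

For linear programs and $a=0$, a path-following method that finds $z_*$ is due to [Zhao and Li, 2002]. It was extended to (1) and arbitrary $a$ in [Lin, 2007], whose main result, Theorem 4.3, states that the iterates converge to $(X_*,y_*,S_*)$ under Assumption A. The underlying exact path is the subject of [Lin, 2010], which we have not consulted and do not need. Other regularized interior-point methods for SDP are analyzed in [Dehghani, Goffin and Orban, 2012; Pougkakiotis and Gondzio, 2021]. The latter also bounds step lengths from below, but assumes strict feasibility and moves the center of regularization. Strong monotonicity gives error bounds for a regularized central path of a homogeneous embedding in [Cummins, Santamaria and O'Donoghue, 2026]. These three papers treat different algorithms, and the only earlier proof of Lin's theorem that we know is the original one.

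That proof solves the Newton system by vectorization and Kronecker products, and imports two matrix results from [Monteiro, 1997] to control the step. It then proves by contradiction that the path parameter $\mu_k$ tends to zero. For this it extracts a subsequence, builds a limiting Newton system, and shows in two separate cases that the next iterates converge as well.

Our main simplification is inequality (6) below, which says that the scaled Newton operator is strongly monotone. It gives solvability and a uniform lower bound on the step length together. The decrease of $\mu_k$ then follows from a scalar recursion, with a rate, and the limiting argument disappears. The two imported results are replaced by one use of $st\le\frac14(s+t)^2$. We use no result from the papers cited.

Several ingredients are inherited. The starting point, the expansion of the residual along a step, and the comparison with $(X_*,S_*)$ come from [Lin, 2007], where the cancellation behind (6) is also used, but only for nonsingularity. Estimating scaled directions and comparing a matrix with its symmetric part are standard in interior-point theory [Monteiro, 1997; Zhang, 1998]. The identification of the limit is the classical argument for Tikhonov regularization of monotone problems; see [Browder, 1966].

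Section 2 states the algorithm, Section 3 shows that each step can be carried out, and Section 4 proves convergence.

## 2 Algorithm

For $w=(X,y,S)\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ we always write $z=(X,y)$, and likewise for $w_k$, $w_*$, $\Delta w$ and so on. The linear map

$$L(w)=\big(\mathcal A^*(y)+S,\,-\mathcal A(X)\big)$$

satisfies, by the definition of the adjoint,

$$\langle L(w),z\rangle=\langle X,S\rangle\qquad\text{for every }w.\tag{2}$$

Fix $p,\beta,\delta,\theta\in(0,1)$. For $\mu>0$ and $X,S\succeq0$, define

$$D(w)=S^{1/2}XS^{1/2},\qquad r_\mu(w)=L(w)-(C,-b)-\mu^p(z-a).$$

The path is given by $D(w)=\mu I$ and $r_\mu(w)=0$. Let $\rho_\mu(w)$ be the largest of the norms of $D(w)-\mu I$ and of the two components of $r_\mu(w)$. This is the quantity written $\|F_\mu(X,y,S)\|$ in [Lin, 2007]. The neighborhood of the path is

$$\mathcal N(\mu)=\{w:\ X\succeq0,\ S\succeq0,\ \rho_\mu(w)\le\beta\mu\}.$$

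**Algorithm 1** [Lin, 2007].

1. Choose any $\mu_0>0$ and $w_0\in\mathcal N(\mu_0)$. Then perform Steps 2 and 3 for $k=0,1,2,\dots$

2. Write $(w,\mu)=(w_k,\mu_k)$ and $H(M)=\operatorname{sym}(S^{1/2}MS^{-1/2})$. Find $\Delta w\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ with
$$H(\Delta X\,S+X\Delta S)=\mu I-D(w),\qquad \mu^p\Delta z-L(\Delta w)=r_\mu(w).\tag{3}$$
Set $w_{k+1}=w+\alpha_k\Delta w$, where $\alpha_k$ is the largest $\alpha\in[0,1]$ such that
$$\alpha\,\|H(\Delta X\Delta S)\|\le(1-\delta)\rho_\mu(w).\tag{4}$$

3. Try $\gamma=\theta,\theta^2,\theta^3,\dots$ until $w_{k+1}\in\mathcal N((1-\gamma)\mu_k)$. Call the accepted value $\gamma_k$, and set $\mu_{k+1}=(1-\gamma_k)\mu_k$.

Lin treats $\rho_\mu(w)=0$ separately by putting $\alpha_k=0$. In that case the unique solution of (3) is $\Delta w=0$, so the iterates are the same.

## 3 Feasibility of the algorithm

We begin with what membership in the neighborhood provides.

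**Lemma 3.1** *If $w\in\mathcal N(\mu)$, then*

$$(1-\beta)\mu I\preceq D(w)\preceq2\mu I,\qquad X,S\succ0,\qquad\langle X,S\rangle\le2n\mu,\qquad\|r_\mu(w)\|\le2\mu.$$

**Proof.** The eigenvalues of $D(w)$ lie within $\beta\mu$ of $\mu$. Now use $\det D(w)=\det X\det S$ and $\operatorname{tr}D(w)=\langle X,S\rangle$. Each component of $r_\mu(w)$ has norm at most $\beta\mu$, which gives the last bound. ■

### 3.1 Step 1

At $w=(\mu^{(1-p)/2}I,\ q,\ \mu^{(1+p)/2}I)$ we have $D(w)=\mu I$ and

$$r_\mu(w)=\big(\mu^pQ+\mathcal A^*(q)-C,\ \ b-\mu^{(1-p)/2}\mathcal A(I)\big)=o(\mu)\quad\text{as }\mu\to\infty.$$

So $w\in\mathcal N(\mu)$ for large $\mu$, and a starting point exists. The analysis below applies to every starting point allowed by Step 1.

### 3.2 Step 2

Suppose the algorithm has reached $(w,\mu)=(w_k,\mu_k)$ with $0<\mu\le\mu_0$ and $w\in\mathcal N(\mu)$. Abbreviate $D=D(w)$ and $\rho=\rho_\mu(w)$. In the scaled variables

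$$U=S^{1/2}\Delta X\,S^{1/2},\qquad V=S^{-1/2}\Delta S\,S^{-1/2},$$

we have $\langle U,V\rangle=\langle\Delta X,\Delta S\rangle$ and $H(\Delta X\Delta S)=\operatorname{sym}(UV)$, and (3) becomes

$$U+\operatorname{sym}(DV)=\mu I-D,\qquad\mu^p\Delta z-L(\Delta w)=r_\mu(w).\tag{5}$$

Define two constants in $(0,1)$, both independent of $k$:

$$\kappa=\min\{1-\beta,\ \mu_0^{p-1}\},\qquad\bar\alpha=(1-\delta)\kappa^2/10.$$

**Lemma 3.2** *System (3) has a unique solution, and $\alpha_k\ge\bar\alpha$.*

**Proof.** For arbitrary $\Delta w$, let $T(\Delta w)$ be the pair of left-hand sides in (5). In its inner product with $(V,\Delta z)$, the terms $\langle U,V\rangle$ and $\langle L(\Delta w),\Delta z\rangle$ cancel by (2). Since $D\succeq\kappa\mu I$ and $\mu^p\ge\kappa\mu$,

$$\big\langle T(\Delta w),(V,\Delta z)\big\rangle=\operatorname{tr}(VDV)+\mu^p\|\Delta z\|^2\ \ge\ \kappa\mu\,\|(V,\Delta z)\|^2.\tag{6}$$

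Thus $T(\Delta w)=0$ forces $\Delta w=0$. As a linear map between spaces of equal dimension, $T$ is therefore bijective.

The solution of (5) has $\|T(\Delta w)\|\le\sqrt3\,\rho\le2\rho$. By (6), Cauchy–Schwarz and the first equation of (5),

$$\|V\|\le\frac{2\rho}{\kappa\mu}\le\frac2\kappa,\qquad\|U\|\le\rho+2\mu\|V\|\le\frac{5\rho}\kappa.$$

Hence $\|\operatorname{sym}(UV)\|\le10\rho/\kappa^2$, so $\bar\alpha$ satisfies (4). ■

**Lemma 3.3** *We have $X_{k+1},S_{k+1}\succ0$ and $\rho_\mu(w_{k+1})\le(1-\delta\alpha_k)\rho$.*

**Proof.** Put $w(t)=w+t\Delta w$ for $t\in[0,\alpha_k]$, and let

$$M=S^{1/2}\big(X(t)S(t)-\mu I\big)S^{-1/2}=(D+tU)(I+tV)-\mu I.$$

By (5),

$$r_\mu(w(t))=(1-t)\,r_\mu(w),\qquad\operatorname{sym}M=(1-t)(D-\mu I)+t^2\operatorname{sym}(UV).$$

So (4) gives $\|\operatorname{sym}M\|\le(1-t)\rho+t(1-\delta)\rho=(1-\delta t)\rho$.

Let $J$ be the set of $t\in[0,\alpha_k]$ with $X(t),S(t)\succeq0$. It is closed and contains $0$. For $t\in J$, cyclicity of the trace and $M_{ij}M_{ji}\le\frac14(M_{ij}+M_{ji})^2$ give

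$$\|D(w(t))-\mu I\|^2=\operatorname{tr}\big[(X(t)S(t)-\mu I)^2\big]=\operatorname{tr}(M^2)\le\|\operatorname{sym}M\|^2.$$

Hence $\rho_\mu(w(t))\le(1-\delta t)\rho$ for $t\in J$. In particular $w(t)\in\mathcal N(\mu)$, so $X(t),S(t)\succ0$ by Lemma 3.1. Thus $J$ is also open in $[0,\alpha_k]$, and it is the whole interval. Take $t=\alpha_k$. ■

### 3.3 Step 3

The last two lemmas give $\rho_\mu(w_{k+1})\le(1-\delta\bar\alpha)\beta\mu$. Let $\gamma\in(0,1)$ and $\nu=(1-\gamma)\mu$, so that $0\le\mu^p-\nu^p\le\gamma\mu^p$. Replacing $\mu$ by $\nu$ moves $\mu I$ by $\gamma\mu\sqrt n$ in norm, and moves $r_\mu(w_{k+1})$ by at most $\gamma\mu^p\|z_{k+1}-a\|$. Using $\mu\le\mu^p\mu_0^{1-p}$, we obtain

$$\rho_\nu(w_{k+1})-\beta\nu\ \le\ \gamma\mu^p\Big[(\sqrt n+\beta)\mu_0^{1-p}+\|z_{k+1}-a\|\Big]-\delta\bar\alpha\beta\mu.\tag{7}$$

The right-hand side is negative for small $\gamma$, so the search in Step 3 ends. By induction, the algorithm generates an infinite sequence with $0<\mu_k\le\mu_0$ and $w_k\in\mathcal N(\mu_k)$.

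## 4 Convergence

Assumption A is in force throughout this section. A second use of (2) bounds the iterates and will also identify their limit.

**Lemma 4.1** *The sequence $(z_k)$ is bounded, and*

$$\langle z_k-a,\ z_k-z_*\rangle\le2\mu_k^{1-p}\big(n+\|z_k-z_*\|\big).\tag{8}$$

**Proof.** Drop the index $k$. Since $L(w_*)=(C,-b)$, we have $L(w-w_*)=\mu^p(z-a)+r_\mu(w)$. Applying (2) to $w-w_*$ gives

$$\big\langle\mu^p(z-a)+r_\mu(w),\ z-z_*\big\rangle=\langle X-X_*,S-S_*\rangle\le\langle X,S\rangle,$$

because all four matrices are positive semidefinite and $\langle X_*,S_*\rangle=0$. Now (8) follows from Lemma 3.1. The left side of (8) is at least $\|z-z_*\|^2-\|z_*-a\|\,\|z-z_*\|$, and the right side is at most $2\mu_0^{1-p}(n+\|z-z_*\|)$. So $\|z-z_*\|$ is bounded independently of $k$. ■

Boundedness turns (7) into a rate for the path parameter.

**Lemma 4.2** *As $k\to\infty$, $\mu_k=O(k^{-1/(1-p)})$.*

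**Proof.** By Lemma 4.1, the bracket in (7) is bounded independently of $k$. So there is $c>0$ such that, at each iteration $k$, every $\gamma\in(0,c\mu_k^{1-p}]$ passes the test in Step 3; we take $c$ small enough that $c\mu_0^{1-p}<1$. The first power of $\theta$ in this interval exceeds $\theta c\mu_k^{1-p}$, and the search stops at that power or earlier. Hence $\gamma_k\ge\theta c\mu_k^{1-p}$. By Bernoulli's inequality,

$$\mu_{k+1}^{p-1}=(1-\gamma_k)^{p-1}\mu_k^{p-1}\ge\big(1+(1-p)\gamma_k\big)\mu_k^{p-1}\ge\mu_k^{p-1}+(1-p)\theta c.$$

Summing gives $\mu_k^{p-1}\ge(1-p)\theta ck$. ■

Lin's theorem now follows.

**Theorem 4.3** *Suppose Assumption A holds. For every $(Q,q)\in\mathbb S^n\times\mathbb R^m$, all $p,\beta,\delta,\theta\in(0,1)$ and every starting point allowed by Step 1, Algorithm 1 is well defined and*

$$\lim_{k\to\infty}(X_k,y_k,S_k)=(X_*,y_*,S_*).$$

**Proof.** Section 3 shows that the algorithm is well defined. By Lemmas 3.1, 4.1 and 4.2,

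$$L(w_k)-(C,-b)=\mu_k^p(z_k-a)+r_{\mu_k}(w_k)\to0,\qquad\langle X_k,S_k\rangle\to0.$$

In particular $S_k=C-\mathcal A^*(y_k)+o(1)$, so $(w_k)$ is bounded. Let $\hat w$ be a limit point. Then $\hat X,\hat S\succeq0$, $L(\hat w)=(C,-b)$ and $\langle\hat X,\hat S\rangle=0$. So $\hat z$ is an optimal pair, and $\|\hat z-a\|\ge\|z_*-a\|$. Passing to the limit in (8) gives $\langle\hat z-a,\hat z-z_*\rangle\le0$. Therefore

$$\|\hat z-z_*\|^2=2\langle\hat z-a,\hat z-z_*\rangle+\|z_*-a\|^2-\|\hat z-a\|^2\le0.$$

Thus $\hat z=z_*$ and $\hat S=C-\mathcal A^*(y_*)=S_*$. Every limit point of the bounded sequence $(w_k)$ equals $w_*$, so $w_k\to w_*$. ■
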